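# Protected spectral edges in the SYK model with designed mean couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altland, Kim, Micklitz, Rezaei, Sonner and Verbaarschot proposed that the edges of few-body chaotic systems form a "sparse" universality class, in which smooth collective fluctuations coexist with independent random matrix correlations. We prove that this behavior occurs in the quartic SYK model with specially constructed mean couplings and polynomially weak disorder. We consider N ≡ 2 (mod 4) Majorana fermions and the lowest 2ⁿ levels of one parity sector, where n = ⌊N^c⌋ and c > 0 is small. We construct balls of radius N^(−C) in the full coupling space, inside which every change of the couplings acts on these levels as a single analytic change of the energy variable, up to an error 2^(−n²). On one such ball every Hamiltonian has Wigner–Dyson spacing statistics in this band. For independent Gaussian couplings with suitable means, the edge position is asymptotically Gaussian, and the levels measured from it converge to an independent Airy process. Other means give the Airy process of any Dyson index β > 0 in the same symmetry class. The model with zero means is not covered.

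## I. Introduction

The level spacing of an interacting system is far smaller than any power of the inverse system size. Couplings are never controlled to that accuracy. Spectral statistics can therefore define a universality class only if they survive perturbations which exceed the spacing by an enormous factor.

Ref. [1] describes what should survive near the ground state of a *sparse* system, one with only polynomially many random parameters. There should be two independent channels of fluctuations. A collective channel shifts and stretches the spectrum, and gives the edge a Gaussian distribution of power law width (see also [2]). A microscale channel produces random matrix correlations between neighboring levels. The evidence is field theory and exact diagonalization for the Sachdev–Ye–Kitaev (SYK) model.

Rigorous work on SYK has located the edge [3,4] and established a local law [5], on scales well above the level spacing. Finer information is available for designed Hamiltonians. A periodic Feynman–Kitaev clock [6] converts the eigenphases of a circuit into energies [7], and this gives a provable spectral ramp [8]. Universal Hamiltonians reproduce other spectra, with couplings that grow as a power of the inverse accuracy [9]. These constructions use prescribed couplings, and the general eigenvalue perturbation bound protects level statistics only against errors smaller than the spacing. We know of no earlier proof of random matrix statistics for superpolynomially many levels that tolerates arbitrary few-body perturbations of inverse polynomial strength. This paper gives one.

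*Collective fluctuations:* Any spectrum with a short description, in the sense of Section II, can be placed at the bottom of a quartic SYK Hamiltonian. An arbitrary polynomially small change of the couplings then only reparametrizes the energy axis (Theorem 1).

*Microscale correlations:* Applying this to derandomized Gaussian ensembles gives an open set of SYK Hamiltonians whose low levels have Wigner–Dyson statistics (Theorem 2). It also gives an ensemble with independent Gaussian couplings and nonzero means which shows both channels of Ref. [1], and their independence (Theorem 3).

The mechanism is that a clock carries an error correcting code around a closed loop. After one turn, the encoded state has been multiplied by a unitary U. Up to a high order of perturbation theory, a few-body perturbation can act on that state only by moving the clock around the loop. The effective Hamiltonian therefore depends on the encoded state only through U, and commutes with it. Codes are known to protect a degeneracy [10]. Here they protect a pattern of level splittings.

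Energy penalties and loops of codes have been used to protect computations [11]. We also use perturbative gadgets [12], tridiagonal matrix models [13] and Nisan's generator [14]. A different deterministic substitute for tridiagonal noise appears in [15]. The main new step is Lemma 4, which gives the structure of the effective Hamiltonian. It also makes the errors of the gadgets harmless, and this is what allows us to reach the quartic SYK form.

Section II states the results and Section III introduces the loop of codes. Sections IV and V treat the two channels, and Section VI combines them for Gaussian couplings. Three technical proofs are placed in the appendices.

## II. Setting the scene

Let χ₁, …, χ_N be Majorana operators with χ_i² = 1. For I = (i<j<k<l) put χ_I = χ_iχ_jχ_kχ_l, and consider

$$H(J)=\sum_I J_I\chi_I,\qquad J\in\mathbb R^K,\qquad K=\binom N4 .$$

We take N ≡ 2 (mod 4), the unitary symmetry class, and fix a sector of fermion parity. The levels in this sector are E₁(J) ≤ E₂(J) ≤ ⋯. Throughout, N is sufficiently large, and D = 2ⁿ is the number of levels we describe.

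A family M_σ of real symmetric tridiagonal D×D matrices, indexed by *seeds* σ ∈ {0,1}^s, is called *A-succinct* if:

- its entries are dyadic rationals in [−2,2], and s ≤ n^A;
- a Boolean circuit with at most n^A gates computes the three entries of row j from (σ,j).

The eigenvalues x₁(σ) ≤ ⋯ ≤ x_D(σ) lie in [−6,6]. The case s = 0 is a single matrix.

**Theorem 1 (protected spectra).** For every A there are c, C > 0 with the following property. Let n = ⌊N^c⌋ and let M be an A-succinct matrix. There are couplings J⁰ with ‖J⁰‖_∞ ≤ 1 and a scale ε ∈ [N^(−C),1] such that every J with ‖J−J⁰‖_∞ ≤ N^(−C) satisfies

$$|E_j(J)-f_J(x_j)|\le \varepsilon\,2^{-n^2},\qquad 1\le j\le D. \tag{1}$$

Here f_J is holomorphic on |x| < N, real on the real axis, and

$$|f_J'(x)/\varepsilon-1|\le 1/N. \tag{2}$$

By (2), f_J agrees on [−6,6] with a polynomial of degree n², to the accuracy of (1). Thus n²+1 collective coordinates describe the response of 2ⁿ levels to all K couplings.

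Let ρ be the semicircle density on [−2,2] and F its distribution function.

**Theorem 2 (an open set with Wigner–Dyson statistics).** There are A and a sequence of A-succinct matrices for which the following holds. For every sequence J = J(N) in the balls of Theorem 1, unfold the lowest D levels by u_j = D F(f_J⁻¹(E_j)). Then the empirical distribution of the spacings u_{j+1}−u_j converges weakly to the GUE (Gaudin–Mehta) spacing law.

There is no ensemble average in this statement. For the next one, let Λ₁ < Λ₂ < ⋯ be the Airy_β process, that is, the limit of D^(2/3)(x_j+2) in the Gaussian β ensemble scaled to [−2,2] [16]. For β = 2, the points −Λ_j are determinantal with the Airy kernel.

**Theorem 3 (the sparse edge).** Fix β > 0. There are c, C > 0, means J⁰ with ‖J⁰‖_∞ ≤ 1, scales η, ε, ν ∈ [N^(−C),1] and a deterministic energy Ē with the following property. Let n = ⌊N^c⌋ and

$$J_I=J_I^0+\eta g_I,$$

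where the g_I are independent standard Gaussians. Then there is a random edge E_* such that, for every fixed p,

$$\left(\frac{E_*-\bar E}{\nu},\ \frac{E_1-E_*}{\varepsilon D^{-2/3}},\dots,\frac{E_p-E_*}{\varepsilon D^{-2/3}}\right)\Longrightarrow(\xi,\Lambda_1,\dots,\Lambda_p). \tag{3}$$

The variable ξ is a standard Gaussian, independent of the Airy_β process. Moreover, for each fixed x ∈ (−2,2) there is a random energy E(x) such that the points Dρ(x)(E_j−E(x))/ε, j ≤ D, converge to the Sine_β process of unit density.

The Gaussian couplings are the only randomness in Theorem 3. Gap ratios such as (E₃−E₂)/(E₂−E₁) converge to their Airy_β laws without any centering or unfolding.

Finally, no choice of means removes the collective channel.

**Proposition 4.** For all J⁰ with ‖J⁰‖_∞ ≤ 1 and all 0 < η ≤ 1, the standard deviation of E₁(J⁰+ηg) is at least η²/(24√(2K)).

In the proofs, C denotes constants that may depend on A and β and may change from line to line.

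## III. Protected circuits

We first store the spectrum in the eigenphases of a circuit. The allowed gates are the Hadamard gate, the phase gate diag(1,i), CNOT, CCZ, scalar phases, and the seed-dependent gates X^(σ_i).

**Lemma 1.** Let M_σ be A-succinct and 0 < κ ≤ 1/100. There is a circuit U_σ with at most n^C qubits and allowed gates, with C independent of κ, such that:

- D of its eigenphases lie within 2^(−2n²) of 1+κx_j(σ), j = 1, …, D;
- all its other eigenphases θ ∈ (−π,π] satisfy |θ| ≥ 2.

This describes U_σ on its entire Hilbert space, including the ancillas. The proof is in Appendix A.

Next we execute the circuit on encoded qubits, so that the state is protected after every individual step.

**Lemma 2.** There is an absolute constant w with the following property. Let U_σ have ℓ allowed gates, and let b be the number of its qubits plus s. Choose integers m ≥ d > w and an even L ≥ wℓd³. Then there are:

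- a register of at most wbd³ code qubits and sm seed qubits;
- an isometry V₀ that encodes the states |σ⟩⊗u in this register;
- an L-periodic sequence of unitaries G_τ, each acting on at most w qubits.

The isometries defined by V_{τ+1} = G_τV_τ, τ ∈ ℤ, have these properties.

(i) V_{τ+L} = V_τU, where U = Σ_σ |σ⟩⟨σ|⊗U_σ.

(ii) The range of V_τ is the kernel of Q_τ = Q_{τ+L}, a sum of commuting projectors called checks. Each check acts on at most w qubits, and each qubit meets at most w checks. Each check has diameter at most w in a fixed pseudometric whose balls of radius R ≥ 1 contain at most wbR³ qubits.

(iii) If O acts on fewer than d/w qubits, then V_τ†OV_τ = Σ_σ a_σ|σ⟩⟨σ|⊗1 for some scalars a_σ.

(iv) On each of the m qubits storing seed bit i, one has ZV_τ = V_τ(−1)^(σ_i).

The proof is in Appendix B.

## IV. Collective fluctuations

We prove Theorem 1 while keeping the seeds, which are needed in Section VI. The analytic tool is a standard form of degenerate perturbation theory [19], proved in Appendix C.

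**Lemma 3.** Let Q ≥ 0 have integer spectrum and kernel projector P. Let B be Hermitian with ‖B‖ ≤ Δ/16. The lowest rank(P) eigenvalues of ΔQ+B are the eigenvalues of a series Σ_{j≥1}B_j of Hermitian operators on ran P, with

$$\|B_j\|\le \Delta\,(8\|B\|/\Delta)^j .$$

Each B_j is a linear combination of words PBΠ₁B⋯Π_{j−1}BP, where the Π_i are spectral projectors of Q. With R = (1−P)(ΔQ)⁻¹,

$$B_1=PBP,\quad B_2=-PBRBP,\quad B_3=PBRBRBP-\tfrac12\{PBR^2BP,\,PBP\}. \tag{4}$$

In particular, truncation after order r changes each eigenvalue by at most Δ2^(−r).

### A. The Hamiltonian

Set

$$r=2n^2,\qquad k=w+2,\qquad q=2r^k,\qquad \kappa=\delta=N^{-12}.$$

Apply Lemma 1, and then Lemma 2 with d = C₀bqr⁴, where C₀ is a large absolute integer. Take the smallest admissible L that exceeds 2rq. Let N₀ be the number of code qubits plus L/2, and put m = (n²(s+1)N₀)².

We build Hamiltonians H⁽⁰⁾, …, H⁽ᵏ⁺¹⁾. For a ≥ 1 they have the form H⁽ᵃ⁾ = Δ_aQ⁽ᵃ⁾+B⁽ᵃ⁾, and ker Q⁽ᵃ⁾ is the space on which H⁽ᵃ⁻¹⁾ acts. The strengths Δ_a are fixed in Lemma 4.

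*The loop.* On ℂ^L ⊗ (register), put

$$T=\sum_{\tau\in\mathbb Z_L}|\tau+1\rangle\langle\tau|\otimes G_\tau,\qquad H^{(1)}=\Delta_1\sum_\tau|\tau\rangle\langle\tau|\otimes Q_\tau-T-T^\dagger .$$

The unitary T preserves the kernel of the penalty. Let H⁽⁰⁾ be the restriction of −T−T† to this kernel.

*The clock.* Take L/2 qubits with values y₁, …, y_{L/2}, and extend them to a cyclic string by y_{i+L/2} = 1−y_i. Let p_τ be the two-qubit projector onto y_τ = 1, y_{τ+1} = 0. The sum Σp_τ counts the blocks of ones in the string. Hence Q⁽²⁾ = Σp_τ−1 is nonnegative, and its kernel is spanned by the L states |τ⟩ whose ones occupy (τ−L/2, τ].

The Hamming distance between |τ⟩ and |τ′⟩ equals the cyclic distance between τ and τ′. Flipping qubit τ+1 (mod L/2) takes |τ⟩ to |τ+1⟩. Define B⁽²⁾ by substituting p_τ for |τ⟩⟨τ| and X_{τ+1}p_τ for |τ+1⟩⟨τ| in H⁽¹⁾. Then H⁽²⁾ is k-local.

*Reduction to two-body terms.* We apply the gadget of [12] k−2 times. Suppose the current Hamiltonian has locality k′ ≥ 3. Write it as

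$$H_{\rm rest}+\sum_\mu t_\mu A_\mu A'_\mu C_\mu .$$

The sum runs over all Pauli strings of weight k′. Each string is split into three nonempty factors on disjoint qubits, with C_μ on one qubit. Add a mediator qubit for each μ, with occupation n_μ = |1⟩⟨1|. The new penalty is ΔΣn_μ, and the new B is

$$H_{\rm rest}+\sum_\mu\Big[\Delta^{2/3}(A_\mu+A'_\mu)X_\mu+\tfrac12\Delta^{2/3}t_\mu C_\mu n_\mu+\Delta^{1/3}(A_\mu+A'_\mu)^2-t_\mu C_\mu\Big]. \tag{5}$$

This operator is (k′−1)-local, so H⁽ᵏ⁾ is 2-local.

The number N₁ of qubits used so far is at most n^(A′), where A′ depends only on A. We fix c = 1/(5A′), so that N₁ ≤ N^(1/5). In the last gadget round we also add S = (N−2)/4−N₁ *spectator* qubits. They enter the penalty like mediators and do not enter (5).

*Majorana form.* Give each qubit u four Majoranas γ₁, …, γ₄, as in [20], and set

$$X=-i\gamma_2\gamma_3,\quad Y=-i\gamma_3\gamma_1,\quad Z=-i\gamma_1\gamma_2,\quad \Gamma_u=\gamma_1\gamma_2\gamma_3\gamma_4 .$$

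Two Majoranas remain. Let Z₀ = ±iχ_{N−1}χ_N, with the sign chosen so that Z₀∏Γ_u = 1 in our parity sector. Take Q⁽ᵏ⁺¹⁾ = Σ(1−Γ_u)/2. Its kernel in the sector is exactly the space of the qubits, and Z₀ = 1 there.

Obtain B⁽ᵏ⁺¹⁾ from H⁽ᵏ⁾ by multiplying every Pauli string of weight one by Z₀. Then H⁽ᵏ⁺¹⁾ is a real combination of the χ_I plus a constant.

### B. The effective Hamiltonian

Let 𝒱 be the inclusion of the space of H⁽⁰⁾ into the Majorana Hilbert space. For each σ choose an orthonormal eigenbasis, U_σu = e^(iθ)u. By Lemma 2(i), the vectors

$$|\tau;\sigma,u\rangle=e^{-i\theta\tau/L}\,|\tau\rangle\otimes V_\tau(|\sigma\rangle\otimes u)$$

are L-periodic in τ. They form an orthonormal basis of the space of H⁽⁰⁾, and T|τ;σ,u⟩ = e^(iθ/L)|τ+1;σ,u⟩.

**Lemma 4.** The Δ_a ≤ N^C can be chosen so that the following holds. For every real combination W of the χ_I with ‖W‖ ≤ N⁻⁶, there is a Hermitian W⁽⁰⁾ such that:

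(a) The ordered eigenvalues of H⁽⁰⁾+W⁽⁰⁾ agree with the lowest eigenvalues of H⁽ᵏ⁺¹⁾+W to within N^C 2^(−r).

(b) ‖W⁽⁰⁾−𝒱†W𝒱‖ ≤ (k+1)δ.

(c) There are coefficients a_σ(τ,j), **independent of u**, with

$$W^{(0)}|\tau;\sigma,u\rangle=\sum_{|j|\le rq}a_\sigma(\tau,j)\,e^{i\theta j/L}\,|\tau+j;\sigma,u\rangle . \tag{6}$$

*Proof.* Start with W⁽ᵏ⁺¹⁾ = W. Given W⁽ᵃ⁾ of norm at most one, apply Lemma 3 with B = B⁽ᵃ⁾+W⁽ᵃ⁾, and define

$$W^{(a-1)}=\sum_{j\le r}B_j-H^{(a-1)} .$$

*Norms.* We claim that

$$\|W^{(a-1)}-PW^{(a)}P\|\le\delta. \tag{7}$$

In the Majorana, clock and loop steps, PB⁽ᵃ⁾P = H⁽ᵃ⁻¹⁾. The higher orders are O(‖B‖²/Δ_a).

In a gadget step, insert (5) into (4).

- The second order gives −Δ^(1/3)Σ(A_μ+A′_μ)², which cancels the corresponding first order term.
- In the third order, the contribution of order Δ⁰ excites a mediator, applies its C_μn_μ term and de-excites it. It equals ½t_μ(A_μ+A′_μ)²C_μ = t_μC_μ+t_μA_μA′_μC_μ.

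Together with the first order, these terms give H⁽ᵃ⁻¹⁾+PW⁽ᵃ⁾P. The other terms in (4), and the sum of all orders j ≥ 4, are O(N^C Δ^(−1/3)). Here N^C depends only on H⁽ᵃ⁻¹⁾.

We may therefore choose Δ₁, Δ₂, … in this order, each a sufficiently large power of N, so that Lemma 3 applies and (7) holds. There are k+1 steps, an absolute constant. All W⁽ᵃ⁾ then have norm at most 2N⁻⁶, and (a) and (b) follow.

*Ranges.* Say that an operator has range q′ if it is a sum of terms acting on at most q′ qubits each. No bound on the individual terms is needed.

A Majorana monomial maps ker Q⁽ᵏ⁺¹⁾ into an eigenspace of Q⁽ᵏ⁺¹⁾. The words of Lemma 3 therefore reduce to compressions of monomials of degree at most 4r. Such a compression vanishes unless the monomial is even in every quartet. In that case it is a multiple of a Pauli string of weight at most 2r. Thus W⁽ᵏ⁾ has range 2r.

In a gadget step, the spectral projectors act only on the qubits being eliminated. The range grows by a factor of at most r.

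In the clock step, the projectors are diagonal in the clock basis and act trivially on the register. A word built from at most r terms of range q′ flips at most rq′ clock qubits and acts on at most rq′ register qubits. Since Hamming distance equals cyclic distance, W⁽¹⁾ is a sum of terms

$$|\tau+i\rangle\langle\tau|\otimes O,\qquad |i|\le q,\quad |\operatorname{supp}O|\le q. \tag{8}$$

The operators T and T† have this form too.

*Structure.* In the last step, expand each word into products of at most r terms (8), separated by spectral projectors of Q⁽¹⁾. Apply such a product to |τ⟩⊗V_τ, and follow the clock position in ℤ. We claim that at every stage the result is zero or has the form |τ′⟩⊗O′V_{τ′}, where O′ has small support.

A term (8) produces

$$OO'V_{\tau'}=OO'G^{-1}V_{\tau'+i},$$

where G is a product of at most q gates or inverse gates. This adds at most (w+1)q qubits to the support.

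A spectral projector acts as a function of Q_{τ′}. The checks that miss supp O′ commute with O′ and with the other checks, and they annihilate V_{τ′}. They can therefore be dropped from Q_{τ′}. The remaining checks enlarge the support by a distance of at most w.

At the end, supp O′ lies in at most (w+1)qr balls of radius wr. By Lemma 2(ii) it has O(bqr⁴) qubits, which is fewer than d/w when C₀ is large. By Lemma 2(iii), the final projector P replaces O′ by a scalar depending on σ. The total clock displacement is at most rq. Summing over all products gives (6). ∎

### C. Reduction to a ring with flux

By (6), H⁽⁰⁾+W⁽⁰⁾ is the direct sum, over σ and u, of L×L matrices h_σ(θ). The vector u enters only through its eigenphase θ. Let h₀(θ) denote the matrix obtained by omitting W⁽⁰⁾, and put ω = 2N⁻⁶.

Since 2rq < L, different j in (6) give different matrix entries. Hence |a_σ(τ,j)| ≤ ω, and h_σ(θ) is Hermitian for all real θ. Formula (6) also defines h_σ(θ) for complex θ, with

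$$\|h_\sigma(\theta)-h_0(\theta)\|\le 2L\omega\qquad(|\operatorname{Im}\theta|\le1).$$

The matrix h₀(θ) is circulant, hence normal. Its eigenvalues are

$$e_p(\theta)=-2\cos\frac{\theta+2\pi p}{L},\qquad p\in\mathbb Z_L .$$

For |θ−1| ≤ 1 and p ≠ 0,

$$|e_p(\theta)-e_0(\theta)|=4\left|\sin\frac{\pi p}{L}\,\sin\frac{\theta+\pi p}{L}\right|\ge \frac{1}{CL^2}.$$

Since L ≤ N, this gap is much larger than Lω. Normality then implies that h_σ(θ) has exactly one eigenvalue λ_σ(θ) within 2Lω of e₀(θ). It is simple, and therefore holomorphic in the disc. Cauchy's estimate gives |λ_σ′−e₀′| ≤ 4Lω on |θ−1| ≤ ½.

Define

$$f_\sigma(x)=\lambda_\sigma(1+\kappa x),\qquad \varepsilon=\kappa e_0'(1)=\frac{2\kappa}{L}\sin\frac1L .$$

For |x| < N we have |f_σ′(x)/ε−1| ≤ C(κN+L³ω) ≤ 1/N, which is (2).

Now use Lemma 1. Each of its D distinguished eigenphases contributes one level λ_σ(θ) ≤ −2cos(1.1/L)+ω. All other levels with seed σ are at least −2cos(2/L)−ω, which is larger. Since f_σ is increasing, the lowest D levels with seed σ are

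$$f_\sigma(x_j(\sigma))+O(2^{-r}),\qquad j=1,\dots,D. \tag{9}$$

*Proof of Theorem 1.* Take s = 0. Changing each coupling of H⁽ᵏ⁺¹⁾ by at most N⁻¹⁰ gives ‖W‖ ≤ N⁻⁶. Lemma 4(a) and (9) give (1), because ε ≥ N⁻¹⁴ and N^C 2^(−2n²) ≤ ε2^(−n²).

Finally, remove the constant from H⁽ᵏ⁺¹⁾ and divide all energies by a power of N that bounds its couplings. This defines J⁰. The radius and ε remain inverse polynomial. ∎

## V. Microscale correlations

The Gaussian β ensemble is the spectrum of a tridiagonal matrix M^G with independent entries [13]. After multiplication by √(βD), the diagonal entries are centered Gaussians of variance 2. The j-th off-diagonal entry is then chi distributed with β(D−j) degrees of freedom. The edge and bulk limits are Airy_β [16] and Sine_β [17].

We now replace these exponentially many variables by a short seed. Write 𝒩_M(e) for the number of eigenvalues of M below e.

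**Lemma 5.** For each β > 0 there are A and an A-succinct family M_σ with the following property. For uniform σ, large n, and any e₁, …, e_p with p ≤ n, the laws of (𝒩_{M_σ}(e_i))_{i≤p} and (𝒩_{M^G}(e_i))_{i≤p} differ by at most 1/D in total variation.

*Proof.* Put ζ = D⁻⁴. The entries of M^G lie in [−2,2] except with probability at most D⁻³, so we may assume |e_i| ≤ 7.

*Sampling a row.* For a ≥ 1, the chi density is proportional to y^(a−1)e^(−y²/2), with mode y₀ = √(a−1). Its ratio to its maximum is at most e^(−(y−y₀)²/2), and at least e^(−(y−y₀)²) for y ≥ y₀. Rejection sampling with n³ uniform proposals on [y₀−n, y₀+n] therefore has error e^(−Ω(n²)).

For a < 1, multiply a chi variable with a+2 degrees of freedom by the 1/a-th power of an independent uniform variable. A Gaussian is a chi variable with a = 1 and a random sign.

Carrying out these operations with polynomially many digits gives a circuit of polynomial size. From j and a block of fair bits, it outputs M′_{jj} and M′_{j−1,j} as multiples of ζ in [−2,2]. With independent blocks, M′ can be coupled to M^G so that ‖M′−M^G‖ ≤ 3ζ except with probability D⁻².

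*Counting in small memory.* For a threshold e ∈ ζℤ, compute successively

$$t_j=\Big[M'_{jj}-e-(M'_{j-1,j})^2/t_{j-1}\Big].$$

The bracket rounds to a nearest odd multiple of ζ, and the last term is absent for j = 1. As in the classical error analysis [21], the t_j are the exact pivots of M′−e plus a diagonal matrix of norm at most ζ. By Sylvester's law of inertia, the number 𝒩̂(e) of negative pivots obeys

$$\mathcal N_{M'}(e-\zeta)\le\widehat{\mathcal N}(e)\le\mathcal N_{M'}(e+\zeta).$$

Each pivot takes O(n) bits. For every i, run the recursion at two thresholds, one on each side of e_i, at distances between 4ζ and 5ζ. This machine reads each block once and has O(n²) bits of memory.

If the two counts agree, they equal 𝒩_{M′}(e_i), whatever the input. On the coupling event they also equal 𝒩_{M^G}(e_i). On that event they can disagree only if M^G has an eigenvalue within 9ζ of e_i.

Wegner's estimate [22] bounds the expected number of eigenvalues in an interval by a constant times D, its length, and the maximal density of a diagonal entry. The last event therefore has probability O(D^(3/2)ζ).

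*Shortening the seed.* Nisan's theorem [14] provides an absolute c₁ > 0 with the following property. For every block length B ≥ n/c₁, a generator maps O(nB) fair bits to 2ⁿ blocks. For any machine with at most 2^(c₁B) states that reads the blocks in order, the law of the final state changes by at most 2^(−c₁B) in total variation. Each block is obtained by composing at most n affine maps of the field with 2^B elements, so it is computed from (σ,j) by a circuit of polynomial size.

Take B to be a large power of n, and let M_σ be the matrix M′ produced from these blocks. The errors add up to O(D⁻²+nD^(−5/2)) ≤ 1/D. ∎

*Proof of Theorem 2.* Take β = 2. Given a spectrum, put u_j = DF(x_j), u₀ = 0, u_{D+1} = D, and

$$\phi(t)=\frac1D\sum_{j=0}^{D}\min(u_{j+1}-u_j,\,t).$$

Then D(1−φ(t)) is the length of the set of u ∈ (0,D−t) for which [u,u+t) contains no unfolded level. This event is determined by the counting function at two energies. By Lemma 5, the first two moments of φ(t) for M_σ and for M^G differ by O(1/D).

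For the GUE, the empirical law of the unfolded spacings converges in probability to the Gaudin–Mehta law μ [18]. Hence φ(t) → ∫min(y,t)dμ(y) in probability for both ensembles. A diagonal argument gives one seed for each n such that this convergence holds for all rational t > 0.

The function φ is concave, and its right derivative is D⁻¹ times the number of spacings exceeding t. So the empirical spacing laws converge to μ for these seeds.

Fix these seeds in the circuit and apply Theorem 1. By (1) and (2), each unfolded level of H(J) differs from DF(x_j) by O(D2^(−n²)), uniformly on the ball. ∎

## VI. Application: Gaussian couplings

We now keep the seed as a quantum degree of freedom, so that the mean Hamiltonian is deterministic. The disorder decides which seed has the lowest energy.

*Proof of Theorem 3.* Apply Section IV to the family of Lemma 5, and work in the units used there before the final rescaling. Take η = N⁻¹¹ and W = ηΣg_Iχ_I. With probability tending to one, ‖W‖ ≤ N⁻⁶, so Lemma 4 and (9) apply.

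We compute 𝒱†W𝒱. Compression to the qubits turns W/η into a sum of all Pauli strings of weight at most two, with independent centered Gaussian coefficients. Each string of weight two comes from four monomials, so its coefficient has variance 4. Next set the S ≥ N/5 spectators to |0⟩. There are three contributions:

- Strings supported on spectators give a Gaussian scalar of variance at least S².
- Strings joining a spectator to another qubit give independent fields of variance 4S on the Pauli operators of the other N₁ qubits.
- The remaining strings have total expected norm O(N₁²) = O(√S).

Under the remaining compressions, the fields on mediators become scalars. On a qubit storing σ_i, the operator Z becomes (−1)^(σ_i). The operators X and Y become zero: their compressions anticommute with (−1)^(σ_i) by Lemma 2(iv), but are diagonal in σ by (iii). Only N₀ other qubits are left. Therefore

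$$\mathcal V^\dagger W\mathcal V=\eta\Big(\xi_0+\sum_{i=1}^s h_i(-1)^{\sigma_i}+\mathcal R\Big),\qquad \mathbb E\|\mathcal R\|\le CN_0\sqrt S . \tag{10}$$

Here ξ₀, h₁, …, h_s are independent centered Gaussians, with S² ≤ Var ξ₀ ≤ K and Var h_i = 4Sm.

By the choice m = (n²(s+1)N₀)² and Markov's inequality, with probability tending to one,

$$\min_i|h_i|\ge nN_0\sqrt S,\qquad \|\mathcal R\|\le\sqrt n\,N_0\sqrt S . \tag{11}$$

Let σ* minimize Σh_i(−1)^(σ_i). It is determined by the signs of the h_i, so it is exactly uniform and independent of ξ₀.

For H⁽⁰⁾, the lowest D levels of every seed lie within 7ε of Ē := e₀(1). The operator W⁽⁰⁾ is block diagonal in σ. By (10), Lemma 4(b) and Weyl's inequality, it shifts the ordered levels of seed σ by

$$\eta\Big(\xi_0+\sum_ih_i(-1)^{\sigma_i}\Big)+O(\eta\|\mathcal R\|+\delta).$$

Every seed other than σ* pays at least 2η min|h_i| in the main term. Since ε, δ ≤ η, (11) shows that this exceeds both the error and the band width. The lowest D levels of H⁽⁰⁾+W⁽⁰⁾ therefore all belong to σ*. Lemma 4(a) and (9) give

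$$E_j=f_{\sigma^*}(x_j(\sigma^*))+O(\varepsilon2^{-n^2}),\qquad j\le D .$$

Set E_* = f_{σ*}(−2), E(x) = f_{σ*}(x) and ν = η√(Var ξ₀). On the exceptional event, define E_* and E(x) arbitrarily. We have 𝔼Σ|h_i| ≤ 2N₁√S = o(S), and hence

$$\frac{E_*-\bar E}{\nu}=\frac{\xi_0}{\sqrt{\operatorname{Var}\xi_0}}+o_{\mathbb P}(1).$$

By (2),

$$\frac{E_j-E_*}{\varepsilon}=\big(x_j(\sigma^*)+2\big)\big(1+O(1/N)\big)+O(2^{-n^2}).$$

The event x_j < e is the event 𝒩(e) ≥ j. Lemma 5 and [16] therefore give the Airy_β limit, and the independence of σ* and ξ₀ gives (3).

The same expansion around x, together with Lemma 5 and [17], gives the joint limit of the numbers of points in finitely many bulk intervals. This is the Sine_β statement. Finally, remove the constant and rescale as in Theorem 1. ∎

The next proof is a rigorous version of the breathing mode argument of [1,2], valid for arbitrary means.

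*Proof of Proposition 4.* Let ψ be a ground state of H(J⁰), and let v² be the variance of Σg_Iχ_I in ψ. Anticommuting monomials satisfy ⟨χ_I⟩²+⟨χ_{I′}⟩² ≤ 1. Averaging over all anticommuting pairs gives Σ⟨χ_I⟩² ≤ K/2, so 𝔼v² ≥ K/2. Since v² is a nonnegative Gaussian quadratic form, 𝔼v⁴ ≤ 3(𝔼v²)². Hölder's inequality then gives (𝔼v)² ≥ K/6.

The variance of H = H(J⁰+ηg) in ψ equals η²v², and it is at most 2‖H‖(⟨H⟩−E₁). Put e(η) = 𝔼E₁. Since 𝔼‖H‖ ≤ 2K, the Cauchy–Schwarz inequality gives

$$e(0)-e(\eta)\ge\frac{\eta^2}{2}\,\mathbb E\frac{v^2}{\|H\|}\ge\frac{\eta^2(\mathbb Ev)^2}{2\,\mathbb E\|H\|}\ge\frac{\eta^2}{24}.$$

The function e is concave, so −ηe′(η) ≥ η²/24. Differentiating the Gaussian density gives ηe′(η) = Cov(E₁, Σg_I²). As Var Σg_I² = 2K, the claim follows. ∎

## VII. Discussion

For β = 2, Theorem 3 realizes the sparse edge of Ref. [1] with quartic interactions and independent Gaussian couplings. The edge fluctuates on a power law scale. The Airy correlations live on a stretched exponential scale and are asymptotically independent of it. Proposition 4 shows that, at inverse polynomial Gaussian disorder, no choice of means can suppress the variance of the ground state energy below a power law.

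The results also limit what a classification of edges can assume. Theorem 3 holds for every β in the unitary symmetry class. Theorem 1 with M = diag(j/D) gives a ball on which the low levels are asymptotically equidistant. Symmetry and independent disorder in every coupling therefore do not determine the level statistics at the edge, even when the disorder vastly exceeds the spacing.

The theorems have three restrictions.

- The means are designed, and the disorder is polynomially weak. The Gaussian law of the edge comes from first order perturbation theory, mostly through the frozen spectator modes.
- The exponents are poor. The protected band has entropy of order N^c, not N.
- We prove statements about levels only, and not the ergodicity of eigenstates which Ref. [1] includes in its notion of chaos.

Our microscopic spectrum stays rigid as the couplings vary. That is not expected in the SYK model with zero means, where a proof of the sparse edge will need a different mechanism.

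## Appendix A: The circuit

We prove Lemma 1. Sparse Hamiltonian simulation [23] gives the following. If a bounded tridiagonal matrix M has entries computed by a circuit of size n^C, and κ ≤ 1, then there is a circuit Y with ‖⟨0|Y|0⟩−e^(iκM)‖ ≤ γ. Here |0⟩ is the state of the ancillas, and Y has poly(n, log(1/γ)) two-qubit gates.

Apply this to ⊕_σM_σ. Count the qubits labeling the blocks as ancillas, conjugate them by X^σ, and multiply by e^i. Write Θ = 1+κM_σ, and let Π project all ancillas onto zero. We obtain a unitary Y_σ with ‖ΠY_σΠ−e^(iΘ)Π‖ ≤ γ. By unitarity,

$$\|(Y_\sigma-e^{i\Theta})\Pi\|\le\sqrt{2\gamma}.$$

Add a flag qubit, and let Y_c be Y_σ controlled on the flag. The gates X^σ need no control, since they cancel when Y is not applied. Put

$$\Phi=1-2\,\Pi\otimes|-\rangle\langle-|,\qquad U_\sigma=\big(2\,\Pi\otimes|1\rangle\langle1|-1\big)\,Y_c\,\Phi\,Y_c^\dagger\,\Phi .$$

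Both reflections have exact circuits of polynomial size without further ancillas [24]. The operator Y_cΦY_c† depends only on Y_σΠ. Replacing Y_σ by e^(iΘ) therefore changes U_σ by at most 4√(2γ). After this replacement, U_σ equals

- e^(iΘ) on ran Π with flag 1;
- −e^(−iΘ) on ran Π with flag 0;
- −1 on ker Π.

The eigenphases of the last two blocks have absolute value at least π−1.06 > 2.

Clifford gates, scalar phases and CCZ generate a dense subgroup of U(8) [25]. By the Solovay–Kitaev theorem [6], each seed-independent gate can be replaced by poly(n) allowed gates, with total error at most 2^(−3n²). Take γ = 2^(−6n²). The eigenvalues of two unitaries can be matched to within the norm of their difference [26], which proves the lemma. ∎

## Appendix B: The loop of codes

We prove Lemma 2. The ingredients are surface codes and their local growth [27], folded Clifford gates [28], and switching to three dimensions for CCZ [29]. We need protection after each elementary step, so we give the details.

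**Codes.** Each logical qubit has a block of qubits on the edges of the grid {0,…,d}³. Let 𝒜 be a set of vertices that is closed under decreasing coordinates and contains the rectangle

$$\mathcal A_0=\{0,\dots,d\}\times\{0,\dots,d-1\}\times\{0\}.$$

For φ: 𝒜 → 𝔽₂, let ∇φ assign φ(v)+φ(v′) to an edge vv′ within 𝒜, and zero to all other edges. Encode z ∈ 𝔽₂ as the uniform superposition of the |∇φ⟩ with φ = 0 on the plane x₁ = 0 and φ = z on the plane x₁ = d. We call these the terminal planes.

The checks project onto the −1 eigenspaces of the following commuting operators:

- Z on each edge that is not within 𝒜, or that lies in a terminal plane;
- the product of Z around each unit square of 𝒜;
- the product of X over the edges of 𝒜 at each nonterminal vertex (a star).

Any two increasing paths from the origin to a vertex of 𝒜 differ by unit squares of 𝒜. Also, 𝒜 meets each terminal plane in a connected set. So the Z checks allow exactly the configurations ∇φ above, and the X checks force the uniform superpositions.

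Logical Z has d disjoint representatives, the lines of 𝒜₀ parallel to the first axis. Logical X also has d disjoint representatives, the cuts between x₁ = i and x₁ = i+1. Store each seed bit in a repetition code of length m, with checks on neighboring ZZ.

An operator on fewer than d qubits misses a representative of every logical X and Z, and one qubit of every seed. Its compression commutes with all these logical operators and with the seed values. It therefore has the form (iii). We call these codes *standard*. Between logical gates, all blocks use 𝒜₀, and this defines V₀.

**Geometry.** Place each code qubit at its edge midpoint. Place the qubits of each seed at (0,j,0), 0 ≤ j < m. Use Euclidean distance minimized over permutations of the coordinates. A ball of radius R ≥ 1 contains O(bR³) qubits.

Suppose a circuit of bounded depth, with gates of bounded size and diameter, is applied gate by gate to a standard code. Each intermediate code is the image of the standard one under such a circuit. Conjugating the checks gives (ii). Conjugating O enlarges its support by a bounded factor, which gives (iii). If the final code is standard, we return to its standard checks, so the constants do not accumulate.

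It remains to implement each allowed gate by such circuits, and by single gates between standard codes.

**CNOT, seeds and phases.** Logical CNOT is CNOT between corresponding edges of two blocks. For X^(σ_i), apply CNOTs from the first d qubits of seed i to the cut between x₁ = 0 and x₁ = 1. Seed qubits are used only as controls, which gives (iv). A scalar phase is a single gate.

**Hadamard.** Call an edge of 𝒜₀ active if it is not in a terminal plane. The involution ι(x₁,x₂) = (x₂+½, x₁−½) permutes the midpoints of active edges. On these edges it exchanges stars with squares, and cuts with lines. Apply a Hadamard gate on each active edge, and swap e with ιe. This preserves the code and exchanges logical X and Z. It is therefore the logical Hadamard gate up to a scalar phase, which we correct.

**Phase gate.** For a configuration a = ∇φ with logical value z(a) ∈ {0,1}, put

$$\mathfrak q(a)=\sum_{e\ \rm active}a_ea_{\iota e}\pmod 4 .$$

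For another such configuration a′, the image ιa′ is a sum of squares and z(a′) lines. Thus Σa_e a′_{ιe} = z(a)z(a′) mod 2, and

$$\mathfrak q(a\oplus a')=\mathfrak q(a)+\mathfrak q(a')+2z(a)z(a')\pmod4 .$$

The function z obeys the same identity. Hence i^(z−𝔮) is a character of the binary space of configurations, and is implemented by a product of Z gates. The factor i^𝔮 is implemented by CZ on the pairs {e,ιe} and by phase gates on the fixed edges. Their product is i^z, the logical phase gate.

**Growth.** Let v be a minimal vertex outside 𝒜. Let e₁, …, e_j, with j ≤ 3, join it to its lower neighbors.

If v is nonterminal, apply a Hadamard gate to e₁. If v is terminal, choose e₁ inside its terminal plane, which is possible because v ∉ 𝒜₀, and leave that qubit at zero. Then use CNOTs to set each remaining e_i to the sum of the other three edges of the square containing e₁ and e_i.

Together these operations form one gate on at most seven qubits. It maps the encoding on 𝒜 to the encoding on 𝒜∪{v}. In O(d³) such steps, a block grows to the full cube or shrinks back, through standard codes.

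**CCZ.** Grow three blocks to the cube. Permute their coordinates so that block i has terminal planes x_i = 0 and x_i = d. For every increasing path (e₁,e₂,e₃) that uses three different directions, apply CCZ to edge e₁ of block 1, e₂ of block 2 and e₃ of block 3. Each qubit meets boundedly many of these commuting gates, so the depth is bounded.

These paths label the ordered simplices of the standard triangulation of the cube. The phase acquired is therefore (−1)^Ω, where

$$\Omega=\int\nabla\varphi_1\cup\nabla\varphi_2\cup\nabla\varphi_3\pmod 2 .$$

Change φ₁ by a function ψ that vanishes on its terminal planes. By Stokes' formula, Ω changes by the integral of ψ∪∇φ₂∪∇φ₃ over the boundary. This is zero, since on each face one of the three factors vanishes. The same argument applies to φ₂ and φ₃.

We may thus take φ_i = z_i·1[x_i = d]. Only one path can then contribute, and Ω = z₁z₂z₃. Finally, shrink the three blocks back.

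Each logical gate takes O(d³) steps. Concatenating them and padding with identity gates gives (i). ∎

## Appendix C: Degenerate perturbation theory

We prove Lemma 3. For |z|‖B‖ ≤ Δ/8, let P(z) be the Riesz projector of ΔQ+zB for the circle of radius Δ/2 around zero. The resolvent series gives ‖P(z)−P‖ ≤ 1/3. On ran P, define

$$Y(z)=(PP(z)P)^{-1/2},\qquad H_{\rm eff}(z)=Y(z)\,P\,zB\,P(z)\,P\,Y(z).$$

For real z, P(z)PY(z) is an isometry onto ran P(z). Since PQ = 0, it identifies H_eff(z) with the low-energy restriction of ΔQ+zB.

The function H_eff is holomorphic, with norm at most (3/2)(Δ/8)(4/3) ≤ Δ. Cauchy's estimate bounds its Taylor coefficients B_j as stated. Expanding the resolvents in spectral projectors of Q, and Y(z) in a binomial series, gives the form of the words. Finally,

$$P(z)P=P-zRBP+z^2\,(RBRBP-R^2BPBP-PBR^2BP)+O(z^3),$$

and substitution gives (4). ∎
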